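# Elementwise Backward Error for Roots of Sparse Polynomial Systems and a Root Finder with Polynomial Cost per Root

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ Laurent polynomials in $n$ variables whose Newton polytopes have mixed volume $N>0$. The exponents are written in binary, and the coefficients are floating-point numbers of unrestricted range. We give a randomized algorithm that, for every such system, computes a point of the complex torus with elementwise backward error at most $\epsilon$. Its expected number of bit operations is polynomial in the input size and $\log(1/\epsilon)$. At $N$ times a polynomial cost it computes, with high probability and to relative accuracy $\epsilon$, all $N$ roots of one system whose coefficients are within relative distance $\epsilon$ of the given ones. The bounds involve no condition number and no further invariant of the supports. The arithmetic uses polynomially many bits. The method first samples a tropical root by a random walk whose spectral gap comes from the Alexandrov–Fenchel inequality. It then reaches the given system through polynomially many pencils, by halving and doubling the Newton polytopes.

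*Keywords:* sparse polynomial systems, elementwise backward error, tropical roots, mixed volume, homotopy continuation

*MSC:* 65H14, 65Y20, 14T90, 52A39, 68W20

## 1. Introduction

This paper is about computing the roots $x\in(\mathbb C^*)^n$ of a square system
$$
f_i(x)=\sum_{a\in A_i}c_{ia}x^a,\qquad A_i\subset\mathbb Z^n,\quad c_{ia}\ne0,\quad i=1,\dots,n. \tag{1.1}
$$
Each coefficient is a Gaussian integer times a power of two. All integers, including the exponent of that power, are written in binary, and $L$ denotes the total number of bits. Thus the degrees can be exponential in $L$, and the coefficients doubly exponential. For generic coefficients the number of roots is the mixed volume $N$ of the polytopes $Q_i=\operatorname{conv}A_i$ [4]. Our only assumption is $N>0$.

When coefficients vary widely in size, a small normwise residual says little. For $n=1$, Tisseur and Van Barel [24] therefore measure errors against the tropical polynomial $\max_a|c_ax^a|$. They use its tropical roots to design a root finder whose stability, under an assumption on the QZ algorithm, does not depend on the coefficient sizes. Telen, Timme and Van Barel [22] relate this measure to the elementwise mixed error of Mastronardi and Van Dooren [18]. Imbach and Moroz [9] compute well-conditioned roots in time nearly linear in the floating-point size of a dense univariate polynomial. We ask for the same insensitivity to scaling in $n$ variables, at a polynomial cost per root.

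For dense Gaussian systems, one root can be found in polynomial average time [3,14]. The smoothed analysis in [5] applies to every dense system, but its error is normwise and its cost grows like $1/\epsilon$. For sparse systems the standard method is the polyhedral homotopy [8]. Malajovich [15, Problems A and B] asked whether one root, or every root, of a *random* sparse system can be found in polynomial time per root. The bounds in [15–17] involve condition numbers or invariants of the supports that need not be polynomial in $L$. Symbolic methods [11] take time polynomial in $N$ and related mixed volumes. Aldi, Gharibian and Rudolph [1] regard even the search for one approximate root of a multihomogeneous system as likely to be intractable.

We prove worst-case, backward error versions of both of Malajovich's questions. With randomization, one root costs a polynomial in $L$ and $\log(1/\epsilon)$, and all the roots of one nearby system cost $N$ times such a polynomial.

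Section 2 defines the error measures. In section 3 we show how to sample a tropical root with probability proportional to its multiplicity, and how to rescale the polytopes so that they are balanced. Section 4 describes the root solver. In section 5 we prove the main result, Theorem 2. Section 6 concludes.

Several ideas come from earlier work. Reading the Alexandrov–Fenchel inequality as a spectral gap goes back to Hilbert and Alexandrov (see [20]), and inequalities of this kind are used for sampling in [2]. Pivoting along tropical curves appears in [10]. Learning weights during annealing is the strategy of [12], and Lemma 2 uses a shifting argument in the style of [21]. Carrying a uniformly random root along a homotopy is taken from [3], and series predictors limited by the nearest singularity from [23].

**Example 1.** The system
$$
f_1=x_1+x_2-2^{-E},\qquad f_2=x_1^d+2x_2^d-3\cdot2^{-dE}
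$$
has $N=d$ and $L=O(\log d+\log E)$. When $2^{-E}\ll\epsilon$, the point $(\epsilon,\epsilon)$ has normwise backward error $O(\epsilon)$, although its elementwise backward error is of order one.

The order in which equations are deformed also matters. In the torus, the curve $f_2=0$ has Euler characteristic $-d^2$, so a generic pencil in the first equation has about $d$ branch points per root. The curve $f_1=0$ has Euler characteristic $-1$, so a generic pencil in the second equation has about two. For general supports, the balancing of section 3 finds a good order.

## 2. Elementwise backward error

The one-root measure of [24], without its normalizing constant, extends to systems as
$$
\eta(\widehat x)=\max_i\frac{|f_i(\widehat x)|}{\max_{a\in A_i}|c_{ia}\widehat x^a|}. \tag{2.1}
$$
The point $\widehat x$ becomes an exact root after one coefficient in each equation is changed by a relative amount at most $\eta(\widehat x)$.

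For all roots together, rounding cannot in general be absorbed into the coefficients when $n\ge2$. For instance, nine generic points in the plane are not the intersection of two cubics. We therefore use a mixed error, as in [18,22].

**Definition 1.** Points $\widehat x^{(1)},\dots,\widehat x^{(N)}$ have *elementwise mixed error at most $\epsilon$* if there is a system with supports $A_i$ and coefficients satisfying $|\widetilde c_{ia}-c_{ia}|\le\epsilon|c_{ia}|$ whose roots in $(\mathbb C^*)^n$ are exactly $N$ simple points $x^{(k)}$, with $|\widehat x^{(k)}_j-x^{(k)}_j|\le\epsilon|x^{(k)}_j|$ for all $j,k$.

The min-max weights of [24] are at least the moduli of the coefficients, so these perturbations are also small in the min-max sense.

We write $V$ for mixed volume, normalized so that $V([0,e_1],\dots,[0,e_n])=|\det(e_1,\dots,e_n)|$. We use the following known results.

* **Bernstein and Khovanskii** [4,13]. A system with Newton polytopes contained in $P_1,\dots,P_n$ has at most $V(P_1,\dots,P_n)$ isolated roots in the torus. If the supports have convex hulls $P_i$ and the coefficients are generic, it has exactly that many roots, all simple. Moreover, omitting equation $k$ then leaves a smooth complete intersection curve with Euler characteristic $-\sum_{j\ne k}V(P_1,\dots,P_{k-1},P_j,P_{k+1},\dots,P_n)$.

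* **Alexandrov and Fenchel** [19, Ch. 7; 20]. Fix all but two polytopes in a mixed volume, and extend the resulting form $\langle\cdot,\cdot\rangle$ to differences of support functions. If $K$ is a polytope with $\langle K,K\rangle>0$ and $\langle g,K\rangle=0$, then $\langle g,g\rangle\le0$. Also, any polytopes $K,K_1,K_2$ satisfy Fenchel's inequality
$$
\langle K,K\rangle\langle K_1,K_2\rangle\le2\langle K,K_1\rangle\langle K,K_2\rangle. \tag{2.2}
$$

* **The Newton criterion.** Let $G$ be holomorphic with $\|D^2G\|\le2^b$ within distance $2^{-b}$ of $y$. If $\|DG(y)^{-1}\|\le2^b$ and $\|G(y)\|\le2^{-3b-2}$, then $G$ has exactly one zero within $2^{-2b-1}$ of $y$. This zero is within $2^{b+1}\|G(y)\|$ of $y$, and the iteration $y'\mapsto y'-DG(y)^{-1}G(y')$ gains a bit per step. This is the contraction principle.

Let $s$ be a confidence parameter. We write "poly" for fixed polynomials in $L$, $\log(1/\epsilon)$ and $s$. An event is *negligible* if its probability is at most $\mathrm{poly}\cdot2^{-s}$. Only poly bits of each continuous random variable are read.

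We analyse an ideal run in which every subroutine returns exactly the stated distribution. The actual run is coupled to it until a negligible event occurs, and expected costs count the work done before then. The whole algorithm is aborted after $2^{s/2}$ operations. This makes its unconditional expected cost poly and its failure probability at most $\mathrm{poly}\cdot2^{-s/2}$.

## 3. Connection between mixed volumes and random tropical roots

For a tuple $P=(P_1,\dots,P_n)$ with $V(P)>0$, let $r_{jk}$ be the mixed volume obtained by replacing $P_k$ with $P_j$, divided by $V(P)$. The numbers
$$
\tau_k(P)=\sum_{j=1}^n r_{jk}\ \ge1
$$
measure imbalance. They will control the cost of deforming equation $k$.

We allow each $P_i$ to be a Minkowski sum. A *factored tuple* consists of finite subsets of $\mathbb Q^n$, called factors, arranged in $n$ groups. The polytope $P_i$ is the sum of the convex hulls in group $i$. All tuples below have size poly.

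A *lifting* $w$ assigns a real number to each point of each factor. At $y\in\mathbb R^n$, the *slack* of a point $a$ is the amount by which $\langle a,y\rangle+w_a$ falls short of the maximum over its factor. A factor with $r+1$ points of zero slack has $r$ *ties*. We call $y$ a *tropical root* if every group has a tie.

For almost every $w$, a tropical root has exactly one tie per group, and the $n$ differences of tied points are linearly independent. The modulus of their determinant is the *weight* of the root. By [8] and multilinearity, the weights sum to $V(P)$.

A *sample* for $P$ is a lifting with independent entries of density $e^{-|t|}/2$, together with a tropical root drawn with probability proportional to its weight.

### 3.1. A walk between tropical roots

Let $w,w'$ be generic liftings. Regard $\widehat a=(a,w_a,w'_a)$ as a linear form in $(y,\alpha,\beta)\in\mathbb R^{n+2}$, and let $\widehat P_i$ be the lifted polytopes. Slacks and ties now refer to the lifting $\alpha w+\beta w'$. The square $\square=\{0\}\times[-1,1]^2$ has support function $h=|\alpha|+|\beta|$.

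Take the normal fan of $\square+\sum_i\widehat P_i$. Choose a generator on each ray, with $h=1$ whenever $h\neq0$. A two-dimensional cone $e$ with generators $u,v$ exposes faces $F_i$ of the $\widehat P_i$. Put
$$
c_e=V(F_1,\dots,F_n)/\|u\wedge v\|.
$$
Minkowski's relation gives $\sum_{e=uv}c_eu=\lambda_vv$ for a scalar $\lambda_v$. Define
$$
\Delta g(v)=\sum_{e=uv}c_eg(u)-\lambda_vg(v).
$$
Applying the facet formula for mixed volumes twice [19, §5.1; 20] gives
$$
V(g,g',\widehat P_1,\dots,\widehat P_n)=\sum_vg(v)\Delta g'(v). \tag{3.1}
$$
Here $g,g'$ are continuous, homogeneous and piecewise linear, and they are linear on the two-dimensional cones. Any values on the generators extend to such a function, by triangulating the fan, and every such function is a difference of support functions. Note that $\Delta g=0$ for linear $g$ and $\Delta g\ge0$ for convex $g$.

Let $\Gamma$ be the graph whose vertices are the generators with $h=1$ of cones with $c_e>0$. Its edges are those cones that join two vertices, and $c_e$ is the conductance of an edge.

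To describe $\Gamma$, consider $r$ ties whose exponent differences have rank $r_0$. By genericity, they can hold at a point with $h\ne0$ only if $r-r_0\le1$, and then their linear forms are independent. If also $\alpha\beta=0$, they require $r=r_0$. Hence a cone with $c_e>0$ on which $h\not\equiv0$ has exactly one tie per group in its relative interior. There are two kinds of vertices.

* If $\alpha\beta\ne0$, there is one extra tie. Three or four cones meet at the vertex, each obtained by breaking a tie.
* If $\alpha\beta=0$, the vertex is a tropical root of one of the four liftings $\pm w,\pm w'$. Two edges meet there.

The neighbours of a vertex are found by a ratio test on the slacks, $\alpha$ and $\beta$.

If $e=uv$ has tie forms $e_1,\dots,e_n$, if $h(v)=1$, and if a linear form $q$ vanishes at $v$, then the definition of $c_e$ gives
$$
c_e|q(u)|=|\det(e_1,\dots,e_n,h,q)|, \tag{3.2}
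$$
where $h$ stands for the linear form $\pm\alpha\pm\beta$ that equals it on $e$.

Put $m(v)=\Delta h(v)$. This is zero at vertices of the first kind. At a tropical root it is twice the weight, by (3.2) with $q=\alpha$ or $q=\beta$. So $\sum_vm(v)=8V(P)$.

**Lemma 1.** *If $\chi$ is a real function on the vertices of $\Gamma$ and $\sum_vm(v)\chi(v)=0$, then*
$$
\sum_vm(v)\chi(v)^2\le\sum_{e=uv\in\Gamma}c_e\bigl(\chi(u)-\chi(v)\bigr)^2 .
$$

*Proof.* Let $g=\chi$ on the vertices and $g=0$ on all other generators. At a vertex $v$, comparing the definitions of $\Delta g$ and $\Delta h$ gives
$$
\Delta g(v)=m(v)\chi(v)-\sum_{e=uv\in\Gamma}c_e\bigl(\chi(v)-\chi(u)\bigr).
$$
For the form (3.1) we have $\langle g,h\rangle=0$ and $\langle h,h\rangle=8V(P)>0$. So $\langle g,g\rangle\le0$, which is the assertion. ∎

For the rest of this subsection, let $C\le\mathrm{poly}$ and assume that $\tau_k(P)\le C$ for all $k$. Assume also that the entries of $w,w'$ are independent, with densities $e^{-|t|/\sigma}/(2\sigma)$ and scales $\sigma\in[1/C,C]$.

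There are $2^{\rm poly}$ determinants formed from ties, slacks, $\alpha$, $\beta$ and $h$. Each is a polynomial of degree at most two in the liftings, with rational coefficients of size poly. Outside a negligible event, all those that do not vanish identically have modulus between $2^{-\rm poly}$ and $2^{\rm poly}$. The same then holds for the conductances, and for all nonzero slacks and values of $\alpha,\beta$ at vertices. We may therefore round the liftings to poly bits and compute with $\Gamma$ in rational arithmetic.

**Lemma 2.** *Outside this negligible event, $\sum_{e\in\Gamma}c_e$ has expectation at most $\mathrm{poly}\cdot V(P)$.*

*Proof.* By symmetry it suffices to treat the quadrant $\alpha,\beta\ge0$, where $h=\alpha+\beta$. Call the slacks, $\alpha$ and $\beta$ *constraints*.

For a cone $e$ at a vertex $v$, let $q$ be the constraint that vanishes at $v$ but not on all of $e$. Let $\rho(e,v)$ be the quantity (3.2). Subtracting the $\alpha$-column from the $\beta$-column shows that, once the ties are specified, $\rho(e,v)$ depends on the liftings only through $w'-w$.

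We first bound the sum of these quantities. Let $\phi$ be the support function of $\widehat\Sigma=\sum_i\widehat P_i$. The slack of a point is a nonnegative function, and it differs from the support function of its lifted factor by a linear form. So $\rho(e,v)\le\Delta\phi(v)$ if $q$ is a slack. Otherwise $\rho(e,v)\le m(v)$.

Put $W=\|w\|_1+\|w'\|_1$. Then $\widehat P_i\subset P_i+W\square$ and $\widehat\Sigma\subset\sum_iP_i+W\square$. When the mixed volume of these larger bodies is expanded, only terms with exactly two squares survive. Thus (3.1) yields
$$
\sum_{e,v}\rho(e,v)\le4V(\square,\widehat\Sigma+\square,\widehat P_1,\dots,\widehat P_n)\le32\bigl(1+W+nCW\bigr)V(P). \tag{3.3}
$$

Now label the ends of an edge so that $\rho(e,v)\ge\rho(e,u)$. If $p$ is the constraint that defines the end $u$, then (3.2) gives $c_e=\rho(e,u)/p(v)$. Hence
$$
\sum_ec_e\le\sum_{e,v}\ \sum_{p:\,p(v)>0}\frac{\rho(e,v)}{p(v)}. \tag{3.4}
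$$

Fix the ties that describe $v$ and $e$, and fix $p$. We integrate along lines in the space of liftings on which $w'-w$, and hence $\rho(e,v)$, is constant.

* If $p$ is the slack of $a$, shift $w_a$ and $w'_a$ by the same amount. On each such line, either $v$ is never a vertex, or it is one exactly when $p(v)\in(0,\infty)$.
* If $p$ is $\alpha$ or $\beta$ and $v$ is of the first kind, add the same multiple of $w'-w$ to both liftings. This slides $v$ in the $\beta$-direction. The corresponding range is $p(v)\in(0,1)$.
* In the remaining case $p(v)=1$.

In the first two cases, the conditional density of $p(v)$ has a logarithm that is Lipschitz with constant $K=2C(1+\|w'-w\|_1)$. Given that $v$ is a vertex, the density is therefore at most $3K$. Since $p(v)\ge2^{-\rm poly}$ outside the negligible event, the factor $1/p(v)$ contributes at most $1+K\cdot\mathrm{poly}$ in conditional expectation.

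Insert this in (3.4) and apply (3.3). The result follows because $K\le2C(1+W)$ and $\mathbb E\,W^2\le\mathrm{poly}$. ∎

**Lemma 3.** *Suppose that we are given $w$ and a random tropical root for it. Suppose that, conditional on $w$, each root occurs with probability at most $C$ times its weight divided by $V(P)$. Then a sample for $P$, independent of these data, can be generated in expected time poly, up to a negligible event.*

*Proof.* Draw $w'$ with unit scale. Add to $\Gamma$ a loop of conductance $m(v)$ at each tropical root. Walk by choosing an incident edge or loop with probability proportional to its conductance. A *round* ends when a loop is chosen. We ignore components without tropical roots.

Let $\psi(v)$ be the expected value of a function $\chi$ at the end of a round started at $v$. Then
$$
\sum_{e=uv}c_e\bigl(\psi(v)-\psi(u)\bigr)+m(v)\psi(v)=m(v)\chi(v). \tag{3.5}
$$
Summing over $v$ shows that the distribution proportional to $m$ is stationary for rounds.

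If $\chi$ has mean zero, so does $\psi$. Multiplying (3.5) by $\psi(v)$, summing, and applying Lemma 1 then gives $2\|\psi\|^2\le\|\chi\|\|\psi\|$ in $\ell^2(m)$. So each round contracts mean-zero functions by a factor of two. All weights lie between $2^{-\rm poly}$ and $2^{\rm poly}$. Hence a block of poly rounds reaches stationarity from any root, up to negligible error.

The expected length of a round satisfies (3.5) with right-hand side $m(v)+\sum_{e\ni v}c_e$. Summing shows that its stationary mean is at most $1+\sum_ec_e/(4V(P))$. Our initial distribution is at most $4C$ times the stationary one, and rounds preserve this bound. By Lemma 2, each round has expected cost poly.

Each block ends at a root of $w'$ with probability $1/4$. Run $O(s)$ blocks, and return $w'$ with the first such root. ∎

### 3.2. Balancing the polytopes

**Theorem 1.** *Let $N>0$. In expected time poly, and up to a negligible event, one can compute integers $0\le\nu_i\le\mathrm{poly}$ such that*
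$$
\tau_k(2^{-\nu_1}Q_1,\dots,2^{-\nu_n}Q_n)\le9n,\qquad k=1,\dots,n, \tag{3.6}
$$
*together with a generic rational lifting $w$ of $A_1,\dots,A_n$ of size poly and a tropical root. Given $\nu$ and $w$, the root has probability proportional to its weight.*

*Proof.* Since $N>0$, there are linearly independent vectors $e_i\in A_i-A_i$, and matroid intersection finds them [6]. We use the factored tuples
$$
P_i=\mu_i[0,e_i]+\mu_i\theta Q_i,
$$
where the $\mu_i$ are powers of two. As $\theta$ increases, we maintain a sample and the bounds $\tau_k\le8n$.

Start with $\mu_i=1$ and $\theta=2^{-\rm poly}$. The bounds hold, and the root that uses only the segments carries all but a negligible part of the weight. Each stage then has three steps.

*Increase $\theta$.* Multiply $\theta$, and the liftings of the corresponding factors, by $1+1/n$. The tropical roots do not move. Every weight and every mixed volume grows by a factor between 1 and 3. Thus $\tau_k\le24n$, and Lemma 3 supplies a new sample.

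*Estimate $\tau_k$.* Add to group $k$ copies of all the factors in the other groups, with fresh liftings. This replaces $P_k$ by $\Sigma=\sum_jP_j$ and multiplies the mixed volume by $\tau_k$. The current root remains a root, with the same weight.

Call the new tuple $P'$. Then $\tau_k(P')\le2$. For $i\ne k$, apply (2.2) to the form obtained by omitting $P_i$ and $P_k$:
$$
\tau_i(P')\le\frac{2\langle\Sigma,\Sigma\rangle}{\langle P_i,\Sigma\rangle}\le\frac{4\langle\Sigma,P_k\rangle}{\langle P_i,P_k\rangle}=4\tau_i(P).
$$
So Lemma 3 supplies independent samples for $P'$. The tie in group $k$ lies in an original factor with probability $1/\tau_k\ge1/(24n)$. By Hoeffding's inequality, poly samples determine a power of two $t_k\in[\tau_k/2,2\tau_k]$, up to a negligible event.

*Rescale.* Multiply group $k$ and its lifting by $t_k$, for every $k$. This changes $r_{jk}$ to $t_jr_{jk}/t_k$. For $j\ne k$, inequality (2.2) with $(K,K_1,K_2)=(P_j,\Sigma,P_k)$ reads
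$$
\tau_jr_{jk}\le2\tau_k.
$$
So all the new ratios are at most 8, which restores $\tau_k\le8n$. The roots and their relative weights are unchanged, and Lemma 3 restores a lifting of unit scale.

After poly stages we have $\theta\ge n2^s$. A translate of $P_i$ lies in $(1+1/\theta)\mu_i\theta Q_i$. Hence the roots that use a segment have negligible total probability, and the segments can be discarded with $\tau_k\le9n$. Finally put $2^{-\nu_i}=\mu_i/\max_j\mu_j$, and divide the lifting of group $i$ by $\mu_i\theta$. ∎

The same procedure approximates $N$. The factor by which $V(P)$ grows when $\theta$ increases is the mean of $(1+1/n)^j\in[1,3]$, where $j$ counts the sampled ties outside the segments. Multiplying estimates of these means gives $N$ to relative error $\gamma$, with high probability, in time polynomial in $L$ and $1/\gamma$. For comparison, the algorithm of [7] for general convex bodies has an approximation factor exponential in $n$.

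## 4. A root solver based on halving and doubling

Put $x=e^y$, componentwise. A *sum of level $\nu$* for equation $i$ and a lifting $\kappa$ is a function
$$
g(y)=\sum_{a\in A_i}\zeta_ae^{z_a(y)},\qquad z_a(y)=2^{-\nu}\bigl(\langle a,y\rangle+\kappa_a\bigr). \tag{4.1}
$$
Its polytope is $2^{-\nu}Q_i$, and we put $\varphi_i(y)=\max_a\operatorname{Re}z_a(y)$.

The sum is *standard* if the $\zeta_a$ are independent and uniform in the unit disc. It is *admissible* if they are independent and each is uniform in some disc of radius at least $\epsilon/3$ contained in $|\zeta|\le5$.

Our target is the system $\widetilde f$ with coefficients
$$
\widetilde c_{ia}=c_{ia}(1+\epsilon\xi_{ia}), \tag{4.2}
$$
where the $\xi_{ia}$ are independent and uniform in the unit disc. Its equations are admissible of level 0 for the lifting $\kappa^*$ obtained by rounding $\log|c_{ia}|$ to integers.

Roots are counted modulo $2\pi\mathrm iD\mathbb Z^n$, where $\log_2D\le\mathrm{poly}$ is the largest level used. All sums are then Laurent polynomials in $e^{y/D}$.

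The solver rests on one observation: a product of two sums of level $\nu+1$ has the same polytope and the same function $\varphi_i$ as one sum of level $\nu$. A pencil between them therefore changes the level without a large change in the size of any term. After polynomially many halvings, any two liftings of size poly are indistinguishable.

**Continuation.** To replace equation $k$, currently $A$, by $B$, we choose $\vartheta$ uniformly in $[0,2\pi)$ and follow the root along
$$
A+tB,\qquad t=e^\omega,\quad\operatorname{Im}\omega=\vartheta, \tag{4.3}
$$
keeping the other equations fixed. Integer parameters $\Lambda,b,K\le\mathrm{poly}$ will be chosen, in that order, in section 5. The parts $|\operatorname{Re}\omega|\ge\Lambda$ are crossed by Newton's method.

An *attempt with radius $r$* crosses the remaining part in steps of length $r/2$. At a root $(y_0,\omega_0)$ it proceeds as follows.

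1. In each equation choose an exponent $z_*$ whose real part at $y_0$ is within 1 of the maximum, and divide the equation by $e^{z_*(y)}$. Call the resulting system $G(y,\omega)$, and put $J_G=\det\partial_yG$.
2. Compute the degree $K$ Taylor polynomials $p$ and $q$, at $\omega_0$, of the branch $y(\omega)$ and of $1/J_G(y(\omega),\omega)$.
3. Let $\gamma_{aj}$ be the coefficients of $(z_a-z_*)(p(\omega))$ and $q_j$ those of $q$, in powers of $\omega-\omega_0$. With absolute error below $1/2$, test for every equation and every $a$ that
$$
\operatorname{Re}\gamma_{a0}+\sum_{j=1}^K|\gamma_{aj}|r^j\le10b,\qquad\sum_{j=0}^K|q_j|r^j\le e^{24b}. \tag{4.4}
$$
4. If the test fails, abandon the attempt. Otherwise refine $p(\omega_0+r/2)$ by Newton's method.

We try $r=2^{-5},2^{-6},\dots,2^{-s}$ with the same $\vartheta$, until an attempt succeeds.

> **Algorithm 1.** Computes a random root of $\widetilde f$.
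>
> 1. Obtain $\nu$, $w$ and a tropical root from Theorem 1. Put $\kappa^0=Tw$ for a sufficiently large $T=2^{\rm poly}$. Choose $1\le S\le\mathrm{poly}$ with $2^{-S}\|\kappa^0-\kappa^*\|_\infty\le1$.
> 2. Draw standard sums $g_i$ of level $\nu_i$ for $\kappa^0$. Choose uniformly a root of the binomial system formed by the tied terms, and refine it to a root of $g$.
> 3. *Halving.* For $j=1,\dots,S$ and each $k$, continue from $g_k$ to a product of two new standard sums of level $\nu_k+j$. Keep as $g_k$ the factor that vanishes at the root.
> 4. For each $k$, continue from $g_k$ to a new standard sum of the same level for $\kappa^*$. Use $\kappa^*$ from now on.
> 5. *Doubling.* For $j=S-1,S-2,\dots,-\max_i\nu_i$ and each $k$ with $\nu_k+j\ge0$, multiply $g_k$ by a new standard sum of its own level. Continue from this product to a new standard sum of level $\nu_k+j$, or to $\widetilde f_k$ if that level is zero.
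> 6. Refine the root $y$ and return $e^y$ in floating-point form.

## 5. Backward error and cost for Algorithm 1

We first analyse one continuation, under the following hypotheses.

* All sums involved are independent, and the fixed equations are admissible.
* For one level $\nu$ and one lifting, each of $A$ and $B$ is either an admissible sum of level $\nu$ or a product of two standard sums of level $\nu+1$. At most one is a product.
* The polytopes satisfy $\tau_k\le9n$ for the index $k$ of the moving equation.

Almost surely, both end systems have exactly $M$ roots, all simple, where $M\le2^{\rm poly}$ is the mixed volume in the variables $e^{y/D}$. For a product, each factor accounts for $M/2$ of them. The two end systems have no root in common.

At a root, let $J$ be the Jacobian determinant with respect to $y$, and put
$$
\widehat J=|J|\exp\Bigl(-\sum_i\varphi_i\Bigr).
$$

**Lemma 4.** *For fixed $t\ne0$, the expected number of roots of (4.3) with $0<\widehat J\le\gamma$ is at most $\gamma\,2^{\rm poly}\max(|t|,|t|^{-1})^2$. Outside a negligible event, all roots of the end systems have $\widehat J\ge2^{-\rm poly}$.*

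*Proof.* Each equation contains an admissible sum, possibly multiplied by $t$. Partition the $y$-space into $2^{\rm poly}$ regions according to which exponent $z_*$ of that sum attains $\varphi_i$, for each $i$.

In one region, write each equation as $\zeta_*=H_i(y)$. Here $H_i$ is a linear combination of functions $e^{z-z_*}$, one for each other term, and $\operatorname{Re}(z-z_*)\le0$. At a root, $\widehat J=|\det DH|$.

Condition on all coefficients except the $n$ coefficients $\zeta_*$. By the area formula, the expected number of roots in question is at most the supremum of their joint density times
$$
\int|\det DH|^2\,\mathbf 1_{\{|\det DH|\le\gamma\}}\ \le\ \gamma\int|\det DH|.
$$
Expand the determinant by choosing one term $z_i$ from each $H_i$. Apart from its coefficients, each of the $2^{\rm poly}$ resulting terms has modulus
$$
\bigl|\det\nabla(z_i-z_{*,i})\bigr|\,\prod_ie^{\operatorname{Re}(z_i-z_{*,i})}.
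$$
If this determinant is nonzero, take the numbers $\operatorname{Re}(z_i-z_{*,i})\le0$ as coordinates for $\operatorname{Re}y$. The integral is then at most $(2\pi D)^n$, whatever the lifting. The bounds on the coefficients and their densities give the first assertion.

The same argument, with Markov's inequality, treats an end system without a product. For a product, apply it to each factor. At a root of one factor, the other is independent of that root. Its value, relative to its largest exponential, has modulus below $\gamma$ with probability at most $\gamma^2$. A union bound finishes the proof. ∎

Near a root of an end system, the normalized equations have first and second derivatives bounded by $2^{\rm poly}$ on a ball of radius $2^{-\rm poly}$. By Lemma 4 and the Newton criterion, we can therefore fix $\Lambda\le\mathrm{poly}$ such that all $M$ branches remain in the Newton neighbourhoods of their endpoints for $|t|\le e^{-\Lambda}$ and for $|t|\ge e^\Lambda$.

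**Lemma 5.** *Let the initial root be uniform and independent of $\vartheta$, and let $0<\sigma\le1$. With probability at least $1-\sigma(1+\tau_k)$, its branch is holomorphic and has $J\ne0$ throughout the strip $|\operatorname{Im}\omega-\vartheta|<\sigma$.*

*Proof.* The fixed equations define a smooth curve in the torus with Euler characteristic $-(\tau_k-1)M$. Discard the components on which $t=-A/B$ is constant. A curve in a torus has at least two punctures, so this does not decrease the Euler characteristic.

On the smooth compactification of the remaining curve, $t$ has $M$ simple zeros and, by Bernstein's bound, degree $M$. Call the punctures and the ramification points *special*, counting a point of ramification index $e$ with multiplicity $e-1$. By the Riemann–Hurwitz formula, there are at most
$$
2M+(\tau_k-1)M=(1+\tau_k)M
$$
special points.

The strip corresponds to an open sector in the $t$-plane. Consider a component of its preimage, of degree $d$. It contains $d$ of the $M$ initial branches. If it has no special point, then $d=1$ and its branch has the required properties. If $d\ge2$, it contains at least $d-1\ge d/2$ special points, because its Euler characteristic is at most one.

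So the number of bad branches is at most twice the number of special points over the sector. Each special point lies over the sector with probability at most $\sigma/\pi$. Divide by $M$. ∎

**Lemma 6.** *The parameters $b,K\le\mathrm{poly}$ can be chosen with the following properties.*

*(a) Outside a negligible event, test (4.4) succeeds whenever the branch is holomorphic and has $J\ne0$ on $|\omega-\omega_0|\le16r$.*

*(b) A step that passes the test follows the branch correctly. Each step costs poly bit operations.*

*Proof.* (a) For $|\operatorname{Re}\omega|\le\Lambda+1$, Lemma 4 gives
$$
\mathbb E\sum_{\text{simple roots}}\widehat J^{-1/2}\le2^{\rm poly}.
$$
Given $\vartheta$, all attempts together use $O(\Lambda2^s)$ predetermined discs. Apply Jensen's and Markov's inequalities on each boundary circle. For a suitable $b\le\mathrm{poly}$, outside a negligible event, every branch as in (a) satisfies
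$$
\operatorname*{mean}_{|\omega-\omega_0|=16r}\log(1/\widehat J)\le b. \tag{5.1}
$$
Increase $b$ so that also $b\ge n$ and $\log\widehat J\le b$ for all such $\omega$.

Along the branch, put $\psi=\sum_i(\varphi_i-\operatorname{Re}z_{*,i})$. This function is nonnegative and subharmonic, and $\psi(\omega_0)\le n$. The function
$$
U=\log|J_G|=\log\widehat J+\psi
$$
is harmonic. Its mean value property and (5.1) give $-b\le U(\omega_0)\le2b$, and show that the boundary mean of $\psi$ is at most $3b$.

By the Poisson bound, $\psi\le9b$ and hence $U\le10b$ on the disc of radius $8r$. Harnack's inequality for $10b-U$ gives $|1/J_G|\le e^{23b}$ on the disc of radius $4r$. By Cauchy's estimate, the second sum in (4.4) is at most $\frac43e^{23b}$.

On that disc we also have $\operatorname{Re}(z_a-z_*)\le9b$. Carathéodory's inequality gives $|\gamma_{aj}|(4r)^j\le2(9b-\operatorname{Re}\gamma_{a0})$ for $j\ge1$. So the first expression in (4.4) is at most $9b$.

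(b) If the test passes, then $\operatorname{Re}(z_a-z_*)(p(\omega))\le10b+1$ for $|\omega-\omega_0|\le r$. The exponents of a product are averages of the $z_a$, so they obey the same bound. Hence the holomorphic functions
$$
G(p(\omega),\omega),\qquad q(\omega)J_G(p(\omega),\omega)-1
$$
are bounded by $2^{\rm poly}$ on this disc, with a bound independent of $K$. Both vanish to order $K+1$ at $\omega_0$. By the Schwarz lemma they are at most $2^{{\rm poly}-K}$ on the disc of radius $r/2$.

There it follows that $|J_G|\ge e^{-24b}/4$. Also, the first and second derivatives of $G$ are at most $2^{\rm poly}$ within distance $2^{-\rm poly}$ of $p(\omega)$. For sufficiently large $K\le\mathrm{poly}$, the Newton criterion therefore applies at every point of the smaller disc. The unique nearby zero is continuous in $\omega$ and equals $y_0$ at $\omega_0$. So it is the branch being followed.

In particular, the next root again has $\widehat J\ge2^{-\rm poly}$, with a bound that does not depend on the number of steps. It can be refined to any polynomial number of bits, so errors do not accumulate.

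The Taylor coefficients are found successively from linear systems with matrix $\partial_yG(y_0,\omega_0)$. All intermediate quantities and error amplification factors are at most $2^{\rm poly}$. Normalized terms below the working accuracy are replaced by zero. Each step moves $y$ by at most $2^{\rm poly}$, so $y$ needs only poly bits throughout. ∎

**Proposition 1.** *Under the hypotheses above, and up to a negligible event, continuation takes a uniform root of the first end system to a uniform root of the second. Its expected cost is poly.*

*Proof.* For almost every $\vartheta$, the exact paths give a bijection between the two sets of roots. By Lemma 6(b), any successful attempt evaluates this bijection.

An attempt with radius $r$ costs at most $\mathrm{poly}/r$. By Lemmas 5 and 6(a), it fails with probability at most $32r(1+9n)$, outside a negligible event. So each of the at most $s$ attempts contributes poly to the expected cost, and failure of the last is negligible. ∎

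**Theorem 2.** *Let (1.1) have size $L$ and mixed volume $N>0$, and let $0<\epsilon,\delta<1/2$.*

*(a) The system $\widetilde f$ in (4.2) almost surely has exactly $N$ roots in $(\mathbb C^*)^n$, all simple. The output $\widehat x$ of Algorithm 1 can be coupled with a root $x$, uniformly distributed given $\widetilde f$, so that with probability at least $1-\delta$,*
$$
|\widehat x_j-x_j|\le\epsilon|x_j|,\qquad j=1,\dots,n.
$$
*The expected number of bit operations is polynomial in $L$, $\log(1/\epsilon)$ and $\log(1/\delta)$.*

*(b) A point with $\eta(\widehat x)\le\epsilon$ can be computed by a Las Vegas algorithm in expected time polynomial in $L$ and $\log(1/\epsilon)$.*

*(c) A list of $N$ points with elementwise mixed error at most $\epsilon$ can be computed, with probability at least $1-\delta$, in expected time $N$ times a polynomial in $L$, $\log(1/\epsilon)$ and $\log(1/\delta)$.*

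*Proof.* (a) The count is Bernstein's theorem. We show that Algorithm 1 maintains the following invariant: the current sums are independent, and given them, the current root is uniform.

*The start.* Outside a negligible event, all multipliers in step 2 have modulus at least $2^{-\rm poly}$. All positive slacks at tropical roots of $w$ are also at least $2^{-\rm poly}$.

The binomial roots belonging to a tropical root $v$ have real part within $2^{\rm poly}$ of $Tv$. At them, every other term has relative size at most $\exp(-T2^{-\rm poly}+2^{\rm poly})$. These bounds, and the normalized binomial Jacobians, do not depend on $T$ or $D$.

For large enough $T$, the Newton criterion therefore assigns distinct roots of $g$ to distinct binomial roots. A tropical root of weight $W$ has $WD^n2^{-\sum_i\nu_i}$ binomial roots. By Bernstein's bound, these account for all roots of $g$. So Theorem 1 makes the initial root uniform.

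To choose a binomial root uniformly, take logarithms and add $2\pi\mathrm i$ times an integer vector to the right-hand side. Take its entries uniform modulo the determinant of the exponent matrix in the variables $e^{y/D}$.

*Balance.* Whenever a pencil for equation $k$ has level $\nu_k+j$, every other equation $i$ has level at least $\nu_i+j$. This includes the equations that have already stopped at level zero. Relative to (3.6), and up to a common dilation, the other polytopes have only been shrunk. So $\tau_k\le9n$ for every pencil.

*Preservation.* In step 3, Proposition 1 gives a uniform root of the product. The two factors are exchangeable and have equally many roots. Keeping the vanishing factor therefore restores the invariant.

In step 4, the choice of $S$ makes every standard sum for $\kappa^0$ admissible for $\kappa^*$. So Proposition 1 applies.

In step 5, forget which of the two factors was drawn first. By exchangeability, the root is uniform among the roots of their product. The exact path and the bounds on its cost depend only on the product, so Proposition 1 applies again.

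After poly continuations the system is $\widetilde f$. Each of its roots in the torus has $D^n$ logarithms modulo the period, so the final root is uniform. Choose $s$ with $\mathrm{poly}\cdot2^{-s/2}\le\delta$, as in section 2.

(b) Apply (a) with $\delta=1/4$ and with $\epsilon2^{-O(L)}$ in place of $\epsilon$. The degrees are at most $2^{O(L)}$, so a successful run has $\eta(\widehat x)\le\epsilon/2$. Evaluate (2.1) with error below $\epsilon/4$, using logarithms and dividing by a largest term. Accept if the computed value is at most $3\epsilon/4$, and otherwise repeat.

(c) Draw $\widetilde f$ once, and run Algorithm 1 repeatedly with otherwise independent choices. By Lemma 4, outside a negligible event all roots of $\widetilde f$ have $\widehat J\ge2^{-\rm poly}$, and so are separated by $2^{-\rm poly}$ in logarithmic coordinates. Accept an output only if it passes the Newton criterion with a corresponding fixed bound, and refine it well beyond this separation. Repeated roots are then recognized by distance. Keeping the list sorted by a random projection of $(\operatorname{Re}y,e^{\mathrm i\operatorname{Im}y})$ makes each look-up take expected polynomial time.

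Let $N_0=2^{{\rm poly}(L)}$ be an upper bound for $N$, and put $R=\lceil\log(2N_0^2/\delta)\rceil$. Stop when the number of runs reaches $(k+1)R$, where $k$ is the number of distinct roots found so far. There are at most $(N+1)R$ runs, which gives the cost bound.

With exactly uniform outputs, the time to see $k+1\le N$ different roots is stochastically at most the time to collect all of $k+1$ coupons. So the probability of stopping early is at most
$$
\sum_{k<N}(k+1)e^{-R}\le\delta/2.
$$
Taking failure probability $\delta/(2(N_0+1)R)$ in each run accounts for the other $\delta/2$. ∎

## 6. Conclusions

For sparse systems of positive mixed volume, randomization gives small elementwise error at a polynomial expected cost per root, on every input. Degrees and coefficient magnitudes enter only through the number of bits needed to write them in floating-point form. As in the univariate case, tropical roots determine the scaling. Here they also determine the order in which the equations are deformed and supply a uniformly distributed starting root.

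The result has limits. It concerns the roots of a nearby system, and it does not decide whether a degenerate input has a root in the torus. It uses polynomially many bits rather than a fixed working precision. The polynomial bounds have not been optimized, and we report no implementation. We do not know whether randomization can be removed.

## References

[1] M. Aldi, S. Gharibian, D. Rudolph. An unholy trinity: TFNP, polynomial systems, and the quantum satisfiability problem. arXiv:2412.19623.

[2] N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. *Ann. of Math.* 199, 2024.

[3] C. Beltrán, L. M. Pardo. Fast linear homotopy to find approximate zeros of polynomial systems. *Found. Comput. Math.* 11, 2011.

[4] D. N. Bernstein. The number of roots of a system of equations. *Funct. Anal. Appl.* 9, 1975.

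[5] P. Bürgisser, F. Cucker. On a problem posed by Steve Smale. *Ann. of Math.* 174, 2011.

[6] M. Dyer, P. Gritzmann, A. Hufnagel. On the complexity of computing mixed volumes. *SIAM J. Comput.* 27, 1998.

[7] L. Gurvits. A polynomial-time algorithm to approximate the mixed volume within a simply exponential factor. *Discrete Comput. Geom.* 41, 2009.

[8] B. Huber, B. Sturmfels. A polyhedral method for solving sparse polynomial systems. *Math. Comp.* 64, 1995.

[9] R. Imbach, G. Moroz. Fast evaluation and root finding for polynomials with floating-point coefficients. arXiv:2302.06244.

[10] A. N. Jensen. Tropical homotopy continuation. arXiv:1601.02818.

[11] G. Jeronimo, G. Matera, P. Solernó, A. Waissbein. Deformation techniques for sparse systems. *Found. Comput. Math.* 9, 2009.

[12] M. Jerrum, A. Sinclair, E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM* 51, 2004.

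[13] A. G. Khovanskii. Newton polyhedra and the genus of complete intersections. *Funct. Anal. Appl.* 12, 1978.

[14] P. Lairez. A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time. *Found. Comput. Math.* 17, 2017.

[15] G. Malajovich. Complexity of sparse polynomial solving: homotopy on toric varieties and the condition metric. arXiv:1606.03410.

[16] G. Malajovich. Complexity of sparse polynomial solving 2: Renormalization. arXiv:2005.01223.

[17] G. Malajovich. Complexity of sparse polynomial solving 3: Infinity. arXiv:2506.17086.

[18] N. Mastronardi, P. Van Dooren. Revisiting the stability of computing the roots of a quadratic polynomial. *Electron. Trans. Numer. Anal.* 44, 2015.

[19] R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[20] Y. Shenfeld, R. van Handel. The extremals of the Alexandrov–Fenchel inequality for convex polytopes. *Acta Math.* 231, 2023.

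[21] D. A. Spielman, S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* 51, 2004.

[22] S. Telen, S. Timme, M. Van Barel. Backward error measures for roots of polynomials. arXiv:2003.09618.

[23] S. Telen, M. Van Barel, J. Verschelde. A robust numerical path tracking algorithm for polynomial homotopy continuation. *SIAM J. Sci. Comput.* 42, 2020.

[24] F. Tisseur, M. Van Barel. Min-max elementwise backward error for roots of polynomials and a corresponding backward stable root finder. *Linear Algebra Appl.* 623, 2021.
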